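# Hybrid Schemes for a Generalized Equilibrium Problem and Two Maximal Monotone Operators: Arbitrary Order and Property (L)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Lin and Yao proved strong convergence of a hybrid method for a generalized equilibrium problem and two maximal monotone operators in a uniformly convex and uniformly smooth Banach space. Their method uses all three resolvents at every step. We study the method when each resolvent is only used infinitely often. We assume that a common solution exists, that the anchoring weights tend to zero, and that the step sizes and nonzero relaxation weights are bounded below. We show that the method converges strongly for every order and all data if and only if the space has Kalton's property (L), as $\ell^p$ does. In $L^p[0,1]$, $1<p<\infty$, $p\ne2$, for finitely many operators used one at a time, we find the necessary and sufficient condition on the order. Our convergence theorem contains that of Zeng, Lin and Yao and removes its extra hypothesis on the resolvents. The counterexamples use variable step sizes.

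## 1. Introduction

Throughout, $X$ is a real, uniformly convex and uniformly smooth Banach space. Its normalized duality mapping $J:X\to X^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Let $C\subset X$ be nonempty, closed and convex. For $f:C\times C\to\mathbb R$ and $A:C\to X^*$, the generalized equilibrium problem asks for $x\in C$ with
$$f(x,y)+\langle y-x,Ax\rangle\ge0\qquad\forall y\in C.\tag{1.1}$$
We write $EP$ for its solution set. We take $A$ monotone and hemicontinuous, and impose the conditions of Blum and Oettli [2]:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Hybrid methods obtain strong convergence by projecting the starting point onto a set cut out by two half-spaces. They go back to Haugazeau [3]. Solodov and Svaiter [4] combined them with proximal steps, and Kamimura and Takahashi [5] did so in Banach spaces.

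Zeng, Lin and Yao [1, Theorem 3.2] used such a method to find the generalized projection of $x_0$ onto $T^{-1}0\cap\widetilde T^{-1}0\cap EP$, where $T,\widetilde T$ are maximal monotone and $A$ is inverse-strongly monotone. Their parameter conditions force all three resolvents to be used at every late step. They also assume an equicontinuity property of the resolvents of $\widetilde T$ along the iterates.

More general frameworks are due to Combettes [6], Bauschke and Combettes [7], and Sabach [8]. In the published deterministic results known to us, a method that keeps two half-spaces must examine all operators at each step or return to each one within a bounded time. Arbitrary orders are available when all previous half-spaces are kept; see [6] and, for the present problem, Uba [9]. Madariaga [10] studies a stochastic version in Hilbert space.

We ask which orders are allowed when only two half-spaces are kept. The answer depends on the geometry of $X$. Following Kalton [11], we say that $X$ has *property (L)* if
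$$\|x+u_l\|-\|x+v_l\|\to0$$
whenever $x\in X$ and $u_l,v_l$ are weakly null with $\lim\|u_l\|=\lim\|v_l\|$. Hilbert spaces and the spaces $\ell^p$, $1<p<\infty$, have this property. Let $L_n$ be the least integer such that every operator is used at some step $k$ with $|k-n|<L_n$. Under Assumptions A and B below, we prove the following.

1. For three operators, as in [1], the method converges for every order and all data **if and only if $X$ has property (L)** (Theorems 3.1 and 4.2).
2. In $L^p[0,1]$, $p\neq2$, an order using one operator per step gives convergence for all data **if and only if $\sum_nL_n^{-2}=\infty$** (Theorem 5.2).
3. In every $X$, and for any finite number of operators, $\liminf L_n<\infty$ suffices. No condition on the order is needed if all but two operators satisfy a Palais–Smale condition (Theorem 3.1).

The theorem of [1] is a case in which $L_n=1$ for large $n$.

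Some ideas have precedents for products of projections in Hilbert space. Dye and Reich [12] proved weak convergence of unrestricted products of three projections. The series condition is a form of the quasi-cyclic order used by Tseng [13]. Our counterexamples rotate slowly through infinitely many directions, as Hundal's does [14].

## 2. Preliminaries

The maps $J$ and $J^{-1}$ are homogeneous, strictly monotone and uniformly continuous on bounded sets. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad [x,y]_t=J^{-1}\big((1-t)Jx+tJy\big).$$
Then $(\|x\|-\|y\|)^2\le\phi(x,y)\le2\|x-y\|\|Jx-Jy\|$. For $t\in[0,1]$,
$$\phi(z,[x,y]_t)\le(1-t)\phi(z,x)+t\phi(z,y),\tag{2.1}$$
with strict inequality if $0<t<1$ and $x\ne y$. For a nonempty closed convex set $D$, the generalized projection $\Pi_Dx$ is the minimizer of $\phi(\cdot,x)$ over $D$.

**Assumption A.** The operators $T_1,\dots,T_m:X\to2^{X^*}$ are maximal monotone, and $\Omega:=C\cap\bigcap_iT_i^{-1}0\neq\emptyset$.

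An operator $T$ satisfies the *Palais–Smale condition* if every bounded sequence $y_n$ with $\operatorname{dist}(0,Ty_n)\to0$ has a norm convergent subsequence.

**Lemma 2.1** (Kamimura and Takahashi [5]). *If $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $x_n-y_n\to0$.*

**Lemma 2.2** (Alber [15]). *A point $y\in D$ equals $\Pi_Dx$ if and only if $\langle z-y,Jy-Jx\rangle\ge0$ for all $z\in D$.*

**Lemma 2.3** (Rockafellar [16]; Kohsaka and Takahashi [17]). *Let $T$ be maximal monotone and $r>0$. Then $T^{-1}0$ is closed and convex, $J_r^T=(J+rT)^{-1}J$ is single-valued and defined on $X$, and*
$$\phi(z,J^T_rx)+\phi(J^T_rx,x)\le\phi(z,x)\qquad(z\in T^{-1}0,\ x\in X).$$

The bifunction $F(x,y)=f(x,y)+\langle y-x,Ax\rangle$ satisfies (A1)–(A4), so the next result applies to it.

**Lemma 2.4** (Aoyama, Kimura and Takahashi [18]). *Define*
$$Bx=\{x^*:F(x,y)\ge\langle y-x,x^*\rangle\ \ \forall y\in C\}$$
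*for $x\in C$, and $Bx=\emptyset$ otherwise. Then $B$ is maximal monotone and $B^{-1}0=EP$. Moreover, $J_r^Bx$ is the unique $u\in C$ with $F(u,y)+r^{-1}\langle y-u,Ju-Jx\rangle\ge0$ for all $y\in C$.*

Thus $J_r^B$ is the mapping $K_r$ of [1].

**Lemma 2.5.** *On each bounded subset of $X$ the following hold for some $c>0$.*

(i) *If the modulus of convexity $\delta_X$ has power type $q\ge2$, then $\phi(x,y)\ge c\|x-y\|^q$.*

(ii) *If $X$ is a closed subspace of $L^p(\mu)$, $1<p<\infty$, then $\phi(x,y)\ge c\|Mx-My\|_2^2$, where $Mx=\|x\|^{1-p/2}|x|^{p/2}\operatorname{sgn}x$ and $M0=0$.*

*Proof.* We may assume $x,y\ne0$. With $\hat x=x/\|x\|$,
$$\phi(x,y)=(\|x\|-\|y\|)^2+2\|x\|\|y\|\big(1-\langle\hat x,J\hat y\rangle\big).$$
For (i), use $1-\langle\hat x,J\hat y\rangle\ge2-\|\hat x+\hat y\|\ge2\delta_X(\|\hat x-\hat y\|)$ together with
$$\|x-y\|\le\big|\|x\|-\|y\|\big|+\min(\|x\|,\|y\|)\|\hat x-\hat y\|.$$

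For (ii), write $a^{\langle s\rangle}=|a|^s\operatorname{sgn}a$. There is $c_p>0$ with
$$\tfrac1p|a|^p+\tfrac{p-1}p|b|^p-ab^{\langle p-1\rangle}\ge c_p\big(a^{\langle p/2\rangle}-b^{\langle p/2\rangle}\big)^2.$$
Indeed, by homogeneity we may take $b=1$. The quotient of the left side by the square is then positive for $a\neq1$ and has positive limits at $1$ and $\pm\infty$. Integration gives $1-\langle\hat x,J\hat y\rangle\ge c_p\|M\hat x-M\hat y\|_2^2$. Finally,
$$\|Mx-My\|_2^2=(\|x\|-\|y\|)^2+\|x\|\|y\|\|M\hat x-M\hat y\|_2^2.\qquad\square$$

The inverse of the Mazur map $M$ is uniformly continuous on bounded sets [19, Theorem 9.1].

**Lemma 2.6.** *If $X$ fails property (L), then there are $\xi\in X^*$ with $0<\|\xi\|<1$ and unit vectors $a_l,a_l'\in X$ such that*
$$Ja_l\rightharpoonup\xi,\quad Ja_l'\rightharpoonup\xi,\quad a_l\rightharpoonup a,\quad a_l'\rightharpoonup a',\quad a\ne a'.$$

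*Proof.* Suppose that no such sequences exist. We show that $X^*$, and then $X$, has (L). In both parts we may pass to subsequences, and we may assume that the common limit $\sigma$ of the norms is positive.

Let $u_l,v_l$ be weakly null in $X^*$ with norms tending to $\sigma$, and let $\xi\ne0$. Arrange that
$$g(t)=\lim\|\xi+tu_l\|,\qquad h(t)=\lim\|\xi+tv_l\|$$
exist for all $t\ge0$. These functions are convex. By weak lower semicontinuity and the Kadec–Klee property, they exceed $\|\xi\|$ for $t>0$. Hence they are strictly increasing. Also $g(t)/t\to\sigma$ and $h(t)/t\to\sigma$ as $t\to\infty$.

Put $a_l(t)=J^{-1}(\xi+tu_l)/\|\xi+tu_l\|$. The derivatives $\langle a_l(t),u_l\rangle$ of the approximating functions are equicontinuous on each compact interval for large $l$. So $g$ is $C^1$ and
$$g(t)-tg'(t)=\lim\langle a_l(t),\xi\rangle.$$
The same holds for $h$, with unit vectors $a_l'(t)$.

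Suppose $g(s)=h(t)=\rho>\|\xi\|$. Both $Ja_l(s)$ and $Ja_l'(t)$ tend weakly to $\xi/\rho$. By our supposition, $a_l(s)$ and $a_l'(t)$ have the same weak cluster points, so $sg'(s)=th'(t)$. This says that $\log g^{-1}$ and $\log h^{-1}$ have the same derivative. Their difference tends to zero at infinity, so $g=h$. Thus $X^*$ has (L).

Now let $u_l,v_l$ be weakly null in $X$ with norms tending to $\sigma$, and let $x\in X$. Choose unit functionals $\xi_l$ norming $x+u_l$, with $\xi_l\rightharpoonup\xi$ and $\|\xi_l-\xi\|\to\nu$. Then
$$\lim\|x+u_l\|\le\langle x,\xi\rangle+\nu\sigma.$$
Choose unit functionals $\eta+e_l$ norming $v_l$, with $e_l\rightharpoonup0$. Then $\langle v_l,e_l\rangle\to\sigma$. By (L) in $X^*$,
$$2\|e_l\|\le\|\eta+e_l\|+\|\eta-e_l\|\to2.$$
Hence $\|e_l\|\to1$, and (L) in $X^*$ gives $\|\xi+\nu e_l\|\to1$. Testing $x+v_l$ against $\xi+\nu e_l$ yields $\lim\|x+v_l\|\ge\lim\|x+u_l\|$. By symmetry, $X$ has (L). $\square$

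## 3. Strong Convergence Theorem

Fix $x_0\in X$, weights $\alpha_{n,i},\mu_{n,i},\lambda_{n,i}\in[0,1]$ and step sizes $r_{n,i}>0$. Given $x_n$, put $u_{n,0}=x_n$ and, for $i=1,\dots,m$,
$$v_{n,i}=[u_{n,i-1},x_0]_{\mu_{n,i}},\qquad y_{n,i}=J^{T_i}_{r_{n,i}}v_{n,i},\qquad u_{n,i}=\big[[u_{n,i-1},y_{n,i}]_{\lambda_{n,i}},x_0\big]_{\alpha_{n,i}}.$$
With $1-\gamma_n=\prod_i(1-\alpha_{n,i})(1-\lambda_{n,i}\mu_{n,i})$, set
$$\begin{aligned}
H_n&=\{z\in C:\phi(z,u_{n,m})\le\gamma_n\phi(z,x_0)+(1-\gamma_n)\phi(z,x_n)\},\\
W_n&=\{z\in C:\langle z-x_n,Jx_n-Jx_0\rangle\ge0\},\\
x_{n+1}&=\Pi_{H_n\cap W_n}x_0.
\end{aligned}\tag{3.1}$$
The operators *used* at step $n$ are those indexed by $I_n=\{i:\lambda_{n,i}>0\}$. The other resolvents need not be computed. We call $(I_n)$ the *order*, and write
$$d_i(n)=\min\{|k-n|:i\in I_k\},\qquad L_n=1+\max_id_i(n).$$

**Assumption B.** Every $I_n$ is nonempty, and every index belongs to infinitely many $I_n$. Moreover,
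$$\alpha_{n,i}\to0,\qquad\mu_{n,i}\to0,\qquad\inf_{n,i}r_{n,i}>0,\qquad\inf\{\lambda_{n,i}:n\ge0,\ i\in I_n\}>0.$$

**Theorem 3.1.** *Under Assumptions A and B, the sequence (3.1) is well defined. It converges strongly to $\Pi_\Omega x_0$ in each of the following cases:*

(a) *$m=3$ and $X$ has property (L);*

(b) *all but at most two of the $T_i$ satisfy the Palais–Smale condition;*

(c) *$\liminf L_n<\infty$;*

(d) *$\delta_X$ has power type $q\geq 2$ and $\sum L_n^{-q}=\infty$;*

(e) *$X$ is a closed subspace of $L^p(\mu)$, $1<p<\infty$, and $\sum L_n^{-2}=\infty$.*

*Proof.* Put $w=\Pi_\Omega x_0$, $g_n(z)=\langle z-x_n,Jx_n-Jx_0\rangle$ and $G_n=g_n(w)$. We use the identity
$$\phi(z,x_0)=\phi(z,x_n)+\phi(x_n,x_0)+2g_n(z).\tag{3.2}$$

**Step 1. The sequence is well defined and bounded, and $\sum\phi(x_{n+1},x_n)<\infty$.**

Let $z$ be a zero of every $T_i$ with $i\in I_n$, and put $c_i=(1-\alpha_{n,i})(1-\lambda_{n,i}\mu_{n,i})$. By (2.1) and Lemma 2.3,
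$$\phi(z,u_{n,i})\le(1-c_i)\phi(z,x_0)+c_i\phi(z,u_{n,i-1})-(1-\alpha_{n,i})\lambda_{n,i}\phi(y_{n,i},v_{n,i}).$$
Iterating gives
$$\phi(z,u_{n,m})\le\gamma_n\phi(z,x_0)+(1-\gamma_n)\Big[\phi(z,x_n)-\sum_i\lambda_{n,i}\phi(y_{n,i},v_{n,i})\Big].\tag{3.3}$$
In particular, $\Omega\subset H_n$.

The inequalities defining $H_n$ and $W_n$ are affine in $z$. We have $W_0=C$, and $H_n\cap W_n\subset W_{n+1}$ by Lemma 2.2. By induction, $\Omega\subset H_n\cap W_n$ and the sequence is well defined.

Taking $z=w$ and $z=x_{n+1}$ in (3.2) shows that $\phi(x_n,x_0)$ increases to a limit $d\le\phi(w,x_0)$, and that
$$\phi(x_{n+1},x_n)\le\phi(x_{n+1},x_0)-\phi(x_n,x_0).$$
This proves the claim.

If $d=\phi(w,x_0)$, then (3.2) gives $\phi(w,x_n)\to0$, and so $x_n\to w$. From now on suppose that $d<\phi(w,x_0)$. Then the weakly compact set
$$Z=\{z\in C:\phi(z,x_0)\le d\}$$
contains every $x_n$ with $n\ge1$ and is disjoint from $\Omega$. We derive a contradiction in each case.

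**Step 2. If $n_l\to\infty$, $x_{n_l}\rightharpoonup\bar x$ and $i\in I_{n_l}\cup I_{n_l-1}$ for all $l$, then $0\in T_i\bar x$. If $T_i$ also satisfies the Palais–Smale condition, a subsequence of $x_{n_l}$ converges in norm.**

Since $x_{n+1}\in H_n$ and $\gamma_n\to0$, Lemma 2.1 gives $x_{n+1}-x_n\to0$ and $u_{n,m}-x_n\to0$. Hence (3.3) with $z=w$ gives $\lambda_{n,i}\phi(y_{n,i},v_{n,i})\to0$.

All auxiliary points are bounded, because $\phi(w,\cdot)$ is at most $\max\{\phi(w,x_0),\phi(w,x_n)\}$ at each of them. Induction on $i$ now gives $v_{n,i}-x_n\to0$ and $u_{n,i}-x_n\to0$. Along the steps that use $i$, we therefore have
$$y_{n,i}-x_n\to0,\qquad T_iy_{n,i}\ni r_{n,i}^{-1}(Jv_{n,i}-Jy_{n,i})\to0.$$
Both assertions follow, the first by maximal monotonicity.

**Step 3. Cases (c), (d) and (e).**

There is $\delta>0$ such that, for all large $n$,
$$\max_{|k-n|<L_n}\|x_k-x_n\|\ge\delta.\tag{3.4}$$
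Otherwise these maxima tend to zero along some $n_l$ with $x_{n_l}\rightharpoonup\bar x\in Z$. For each $i$, the use of $i$ nearest to $n_l$ tends to infinity. Step 2 then gives $\bar x\in\Omega$, which is impossible.

In case (c), (3.4) contradicts $x_{n+1}-x_n\to0$.

In case (d), put $h_k=\|x_{k+1}-x_k\|$. In case (e), put $h_k=\|Mx_{k+1}-Mx_k\|_2$ and $q=2$. Then $h\in\ell^q$ by Step 1 and Lemma 2.5. By (3.4), there is $\delta'>0$ with $\sum_{|k-n|<L_n}h_k\ge\delta'$ for large $n$. So the discrete Hardy–Littlewood maximal function of $h$ is at least $\delta'/(2L_n)$ at $n$. The maximal operator is bounded on $\ell^q$, whence $\sum L_n^{-q}<\infty$, a contradiction.

**Step 4. $G_n>0$ for all large $n$.**

Let $n\ge1$ be so large that all $\alpha_{n,i},\mu_{n,i}<1$, and suppose $x_{n+1}\ne x_n$. We claim that $w$ satisfies the inequality defining $H_n$ strictly. If not, equality holds throughout the derivation of (3.3), and $y_{n,i}=v_{n,i}$ for $i\in I_n$. The strict form of (2.1) then gives $u_{n,i}=u_{n,i-1}$ for all $i$. So $x_n\in H_n$. Since $x_n=\Pi_{W_n}x_0$, this forces $x_{n+1}=x_n$.

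Consequently $(1-t)w+tx_n\in H_n\cap W_n\subset W_{n+1}$ for small $t>0$, that is,
$$(1-t)G_{n+1}+tg_{n+1}(x_n)\ge0.$$
By (3.2), $g_{n+1}(x_n)<0$. Hence $G_{n+1}>0$.

If instead $x_{n+1}=x_n$, then $G_{n+1}=G_n$. By Step 2 the sequence is not eventually constant, and the claim follows.

**Step 5. A chain of weak cluster points.**

Let $n<n'$ be large, and let $z\in C$ be a zero of all operators used at steps $n,\dots,n'-1$. Put $a=\max\{-g_n(z),0\}$. The point $(G_nz+aw)/(G_n+a)$ lies in $W_n$ and in $H_n,\dots,H_{n'-1}$. It therefore lies in $W_{n'}$, which means
$$-G_n\,g_{n'}(z)\le G_{n'}\max\{-g_n(z),0\}.\tag{3.5}$$

Since $G_n$ is bounded, we can choose $n_l^0\ge l$ with $G_{n_l^0}\ge\frac12\sup_{k\ge l}G_k$. We define sequences $(n_l^j)_l$ recursively in $j$. At each stage we thin out the index $l$, which does not affect earlier limits.

Given $(n_l^j)_l$, arrange that $I_{n_l^j}$ and $I_{n_l^j-1}$ do not depend on $l$, and call their union $P_j$. Arrange also that
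$$x_{n_l^j}\rightharpoonup\bar x_j,\quad\|x_{n_l^j}-\bar x_j\|\to\sigma_j,\quad-g_{n_l^j}(\bar x_j)\to D_j,\quad G_{n_l^j}/G_{n_l^0}\to\Gamma_j\in[0,2].$$
Put $S_j=\{i:0\in T_i\bar x_j\}$. Then $P_j\subset S_j\ne\{1,\dots,m\}$. Let $n_l^{j+1}$ be the first $n>n_l^j$ with $I_n\not\subset S_j$, and arrange that $-g_{n_l^{j+1}}(\bar x_j)\to E_j$.

By construction, $P_{j+1}$ meets both $S_j$ and its complement. In particular, $\bar x_{j+1}\ne\bar x_j$. Since $\bar x_j\in Z$, (3.2) and Lemma 2.1 give $D_j\ge0$ and $E_j>0$. From (3.5),
$$\Gamma_jE_j\le\Gamma_{j+1}D_j.\tag{3.6}$$
As $\Gamma_0=1$, induction gives $\Gamma_j>0$ and $D_j>0$ for all $j$. There is a constant $R$, independent of $j$, with $D_j\le R\sigma_j$ and $\sigma_j\le R$. Thus every $\sigma_j$ is positive.

**Step 6. Case (b).**

Since $\sigma_j>0$, Step 2 shows that no operator indexed by $P_j$ satisfies the Palais–Smale condition. But $P_1$ has at least two elements, and $P_2$ has an element outside $S_1\supset P_1$. This contradicts (b).

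**Step 7. Case (a).**

For $j\ge1$ we have $|S_j|=2$ and $S_j\cup S_{j+1}=\{1,2,3\}$. Hence
$$\inf_{j\ge1}\|\bar x_{j+1}-\bar x_j\|>0,\tag{3.7}$$
since otherwise some weak cluster point of $(\bar x_j)$ would lie in $Z\cap\Omega$.

Fix $j\ge1$, write $n_l'=n_l^{j+1}$, and put
$$z_l=\bar x_j+\frac{\sigma_j}{\sigma_{j+1}}\big(x_{n_l'}-\bar x_{j+1}\big).$$
Property (L) gives $\|z_l\|-\|x_{n_l^j}\|\to0$. Both sequences tend weakly to $\bar x_j$, so $\phi(z_l,x_0)\to d$. By (3.2),
$$-2g_{n_l'}(z_l)=\phi(z_l,x_{n_l'})+o(1).$$
Now $z_l-x_{n_l'}\rightharpoonup\bar x_j-\bar x_{j+1}$. By (3.7) and Lemma 2.1, the lower limit of the right side is at least $2c$, with $c>0$ independent of $j$.

Put $\nu_j=D_j/\sigma_j\in(0,R]$. Direct expansion gives $-g_{n_l'}(z_l)\to E_j-\sigma_j\nu_{j+1}$. Thus (3.6) yields
$$\Gamma_j(c+\sigma_j\nu_{j+1})\le\Gamma_{j+1}\sigma_j\nu_j.\tag{3.8}$$
It follows that
$$\Big(1+\frac c{R^2}\Big)\frac{\nu_{j+1}}{\Gamma_{j+1}}\le\frac{\nu_j}{\Gamma_j}.$$
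Since $\Gamma_j\le2$, we get $\nu_j\to0$. But then (3.8) gives $\Gamma_{j+1}/\Gamma_j\ge c/(R\nu_j)\to\infty$, contradicting $0<\Gamma_j\le2$. $\square$

**Remark 3.2.** In the notation of [1], take $(T_1,T_2,T_3)=(T,\widetilde T,B)$ and $r_{n,i}=r_n$. For $i=1,2,3$, let $(\alpha_{n,i},\mu_{n,i},\lambda_{n,i})$ be
$$(\alpha_n,0,1-\beta_n),\qquad(0,\widetilde\beta_n,1-\widetilde\alpha_n),\qquad(0,0,1).$$
Then (3.1) is exactly the scheme (3.6)–(3.7) of [1]. The hypotheses there imply Assumption B and $L_n=1$ for large $n$. So case (c) contains [1, Theorem 3.2], without its proviso on $\widetilde J_{r_n}$ and with $A$ only monotone and hemicontinuous.

## 4. Necessity of Property (L)

Both counterexamples use the simplest form of (3.1). We take $C=X$, $x_0=0$, $I_n=\{i_n\}$, $\lambda_{n,i_n}=1$, and all anchoring weights zero. Then
$$y_n=J_{r_n}^{T_{i_n}}x_n,\qquad x_{n+1}=Q(x_n,y_n),\tag{4.1}$$
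where $Q(x,y)$ is the point $z$ of least norm satisfying
$$\langle z-x,Jx\rangle\ge0,\qquad2\langle z,Jy-Jx\rangle\ge\|y\|^2-\|x\|^2.\tag{4.2}$$
The second inequality says $\phi(z,y)\le\phi(z,x)$. Note that $Q(x,x)=x$. Lemma 2.2 gives the following test.

**(Q)** If $x'$ gives equality in both parts of (4.2), and $Jx'$ is a nonnegative combination of $Jx$ and $Jy-Jx$, then $x'=Q(x,y)$.

We construct the iterates first and the operators afterwards, by the next lemma.

**Lemma 4.1.** *Let $Y_1,Y_2,\dots$ be finite subsets of $X$, and let $w\in X$, $b_j\in X^*$, $c_j\in\mathbb R$. Suppose that*
$$\langle y,b_j\rangle<c_j\quad(y\in Y_j),\qquad\langle y,b_j\rangle\ge c_j\quad\Big(y\in\{w\}\cup\bigcup_{k>j}Y_k\Big).$$
*Then there are numbers $s_j>0$, below any prescribed positive bounds, and a Lipschitz convex function $\Psi$ minimized at $w$, such that $-s_jb_j\in\partial\Psi(y)$ for $y\in Y_j$.*

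*Proof.* Put $\ell_j=s_j(c_j-\langle\cdot,b_j\rangle)$, so that $\ell_j>0$ on $Y_j$. Choose $s_j$ successively so small that $s_j\|b_j\|\le1$ and $\ell_j\le\ell_k$ on $Y_k$ for all $k<j$. Then $\Psi=\max\{0,\sup_j\ell_j\}$ vanishes at $w$, is $1$-Lipschitz, and equals $\ell_j$ on $Y_j$. $\square$

In this situation, if $y\in Y_j$ and $Jy-Jx=tb_j$ with $t>0$, then $y=J^{\partial\Psi}_{t/s_j}x$.

**Theorem 4.2.** *For a uniformly convex and uniformly smooth space $X$, the following are equivalent.*

(i) *$X$ has property (L).*

(ii) *For $m=3$, every sequence (3.1) satisfying Assumptions A and B converges strongly to $\Pi_\Omega x_0$.*

*If (i) fails, there is such a sequence of the form (4.1) that does not converge weakly. In it, $T_1,T_2$ are normal cones of half-spaces and $T_3=\partial\Psi$ with $\Psi$ convex and Lipschitz.*

Here $T_3$ is the operator $B$ for $f(x,y)=\Psi(y)-\Psi(x)$ and $A=0$. So the counterexample is an instance of the problem in [1].

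*Proof.* Theorem 3.1(a) gives (i)$\Rightarrow$(ii). Suppose that (i) fails, so that $\dim X=\infty$. Take $\xi,a_l,a_l',a,a'$ from Lemma 2.6.

**Step 1. The half-spaces.**

Choose $\psi\in X^*$ linearly independent of $\xi$, and $c\in\mathbb R$, $\delta>0$, with
$$\langle a,\psi\rangle>c+2\delta,\qquad\langle a',\psi\rangle<c-2\delta.$$
Choose $w$ with $\langle w,\xi\rangle=1$ and $\langle w,\psi\rangle=c$. Let $\Sigma$ be the set of unit vectors in $\xi+\{a,a',w\}^\perp$. Since $\|\xi\|<1$, radial projection from $\xi$ shows that $\Sigma$ is connected.

The weakly null sequences $Ja_l-\xi$ and $Ja_l'-\xi$ are within $o(1)$ of the finite-codimensional space $\{a,a',w\}^\perp$. After this correction and a radial one, also $o(1)$, we may assume $Ja_l,Ja_l'\in\Sigma$. By connectedness there is $z_1$ with $Jz_1\in\Sigma$ and $\langle z_1,\psi\rangle=c$. Put
$$F_\pm=\{z:\langle z-z_1,\,Jz_1\pm(3/\delta)\psi\rangle\ge0\},$$
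and let $T_1,T_2$ be the normal cones of $F_+,F_-$. Then $w\in F_+\cap F_-$, and $z_1$ is the point of least norm in $F_+\cap F_-$. Moreover,
$$\|z\|\le2\ \text{ and }\ \pm(\langle z,\psi\rangle-c)\ge\delta\quad\Longrightarrow\quad z\in F_\pm.\tag{4.3}$$

**Step 2. A decreasing sequence of cones.**

Fix $0<\varepsilon<\min\{1/12,(1-\|\xi\|)/2\}$; a further bound, depending only on $X,\psi,\delta$, is imposed in Step 4. Write $\eta_k=Jz_k-\xi$ and $U_k=\operatorname{span}\{\eta_1,\dots,\eta_k\}$. Let $X_k\subset X$ be the annihilator of $U_k$, with $X_0=X$.

For $k\ge2$, choose $z_k$ among the $a_l$ if $k$ is even and among the $a_l'$ if $k$ is odd. Since $a,a'\in X_{k-1}$, we can take $l$ so large that
$$(-1)^k(\langle z_k,\psi\rangle-c)>2\delta\tag{4.4}$$
and $\|z_k-\tilde z_k\|\le\varepsilon$ for some $\tilde z_k\in X_{k-1}$. Then $\langle\tilde z_k,\eta_k\rangle\ge1-\|\xi\|-2\varepsilon>0$. So the $\eta_k$ are linearly independent, and
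$$\tilde z_k\in\mathcal P_k:=\{z\in X_{k-1}:\langle z,\eta_k\rangle\ge0\}.$$
Also $z_1\in\mathcal P_1$.

For a closed convex cone $\mathcal K$ and $y=\Pi_{\mathcal K}z$, Lemma 2.2 shows that $Jy-Jz$ is nonnegative on $\mathcal K$ and vanishes at $y$. Consequently
$$\|y\|^2=\|z\|^2-\phi(y,z),\qquad\|y\|=\max\{\langle v,Jz\rangle:v\in\mathcal K,\ \|v\|\le1\}.\tag{4.5}$$

For $|\vartheta|\le\pi/2$, let $\mathcal K(\vartheta)$ consist of those $z\in X_{k-1}$ for which $(\langle z,\eta_k\rangle,\langle z,\eta_{k+1}\rangle)$ lies in the closed planar sector with angles $[\vartheta,\pi/2]$. These convex cones decrease from $\mathcal P_k$ to $\mathcal P_{k+1}$, and all contain $X_{k+1}$.

By linear independence, a unit vector $z\in\mathcal K(\vartheta)$ is within $C_kh$ of $\mathcal K(\vartheta+h)$, with $C_k$ depending only on $k$. By (4.5) and uniform continuity of $J$,
$$\|\Pi_{\mathcal K(\vartheta+h)}z\|\ge1-o(h),$$
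uniformly in $z$ and $\vartheta$. Take a sufficiently fine uniform partition for each $k$, and concatenate. We obtain cones $\mathcal P_1=\mathcal K_0\supset\mathcal K_1\supset\cdots$, with $\mathcal P_k=\mathcal K_{j_k}$, such that
$$\|\Pi_{\mathcal K_j}z\|\ge(1-\varepsilon_j)\|z\|\quad(z\in\mathcal K_{j-1}),\qquad\sum_j\varepsilon_j\le\varepsilon.\tag{4.6}$$
Each $\mathcal K_j$ contains $\pm w$, and contains $X_k$ if $j\le j_k$.

**Step 3. The iterates.**

First use $T_1$ and $T_2$ alternately. By Theorem 3.1(c), the iterates tend to $z_1$ and have norm at most $1$. Stop at an iterate $x$ for which $\zeta_0:=Jx$ satisfies $\|\zeta_0-Jz_1\|\le\varepsilon$. Put $q_0=z_1$.

We continue in stages $j=1,2,\dots$. Stage $j$ starts at an iterate $\kappa J^{-1}\zeta_{j-1}$ with $\kappa>0$. It will end at a positive multiple of $J^{-1}\zeta_j$, where
$$q_j=\Pi_{\mathcal K_j}J^{-1}\zeta_{j-1},\qquad\zeta_j\in\operatorname{conv}\{\zeta_{j-1},Jq_j\},\qquad\|\zeta_j-Jq_j\|\le2^{-j}\varepsilon.\tag{4.7}$$
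From (4.5), (4.6) and the previous stages,
$$\|q_j\|\ge(1-\varepsilon_j)\|q_{j-1}\|-2^{1-j}\varepsilon,$$
so $1-3\varepsilon\le\|q_j\|\le\|\zeta_{j-1}\|\le1$.

Put $b_j=Jq_j-\zeta_{j-1}$. If $b_j=0$, set $\zeta_j=\zeta_{j-1}$ and skip the stage. Otherwise put $q(t)=J^{-1}(\zeta_{j-1}+tb_j)$ for $t\in[0,1]$. The function $\langle q(t),b_j\rangle$ is strictly increasing and vanishes at $1$. Hence $\|q(t)\|$ is strictly decreasing.

Fix a small $\tau\in(0,1/2)$. While the current iterate is $x=\kappa q(t)$ with $t<1-2\tau$, set $y=\kappa q(1-\tau)$ and pass to $Q(x,y)$. To compute this point, define for $t'\in[t,1]$
$$x(t')=\kappa'q(t'),\qquad\kappa'=\frac{\kappa\|q(t)\|^2}{\langle q(t'),Jq(t)\rangle}.$$
The denominator equals $\|q(t')\|^2-(t'-t)\langle q(t'),b_j\rangle$, and it lies between $\|q(t')\|^2$ and $\|q(t)\|^2$.

Each $x(t')$ gives equality in the first part of (4.2). The second part fails at $t'=t$ and holds strictly at $t'=1$. By continuity and (Q), $Q(x,y)=x(t')$ for some $t'\in(t,1)$. Moreover, $\kappa'\ge\kappa$ and $\kappa'\|q(t')\|^2\le\kappa\|q(t)\|^2$. Since initially $\kappa=1$, throughout all stages we have
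$$1\le\kappa\le(1-3\varepsilon)^{-2}<2.\tag{4.8}$$

The stage ends after finitely many steps. Indeed, successive iterates $x,x'$ satisfy
$$\phi(x',y)=\phi(x',x)=\|x'\|^2-\|x\|^2.$$
In an infinite stage this would tend to zero, giving $Jy-Jx\to0$. But $\|Jy-Jx\|\ge\tau\|b_j\|$.

At the end of the stage put $\zeta_j=Jq(t)$. Then (4.7) holds if $\tau$ is small enough.

Let $Y_j$ be the set of points $y$ used in the stage. Choose $c_j<0$ with $\langle y,b_j\rangle<c_j$ on $Y_j$. For each earlier stage $i$ that was not skipped, $q_j\in\mathcal K_i$ gives $\langle q_j,b_i\rangle\ge0>c_i$. By (4.8), choosing $\tau$ small also ensures $\langle y,b_i\rangle\ge c_i$ on $Y_j$. Finally, $\langle w,b_j\rangle=0>c_j$.

Lemma 4.1 now supplies $T_3=\partial\Psi$, with $0\in T_3w$, for which all these steps are of the form (4.1). Taking each $s_j$ smaller than the corresponding $\tau$ makes their step sizes at least $1$.

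**Step 4. Oscillation.**

Let $k\ge2$ and $q=q_{j_k}\in\mathcal P_k$. For $j\le j_k$, the functional $b_j$ is nonnegative on $X_k$, so $b_j\in U_k$. Hence
$$Jq=Jz_k+e+t\eta_k+u,$$
where $e=\zeta_0-Jz_1$, $t\in\mathbb R$ and $u\in U_{k-1}$.

If $t\le0$, pairing with $q$ gives $\langle q,Jz_k\rangle\ge\|q\|^2-\varepsilon\ge1-7\varepsilon$. If $t>0$, pairing with $\tilde z_k$ gives $\langle z_k,Jq\rangle\ge1-4\varepsilon$. In either case,
$$\min\{\phi(q,z_k),\phi(z_k,q)\}\le14\varepsilon.$$
By Lemma 2.1, (4.7) and (4.8), the iterate $x$ at the end of stage $j_k$ is within $\omega(\varepsilon)$ of $z_k$. Here $\omega$ depends only on $X$, and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

Choose $\varepsilon$ with $\omega(\varepsilon)\|\psi\|\le\delta$. Then (4.4) gives
$$(-1)^k(\langle x,\psi\rangle-c)\ge\delta.$$
By (4.3), $x\in F_+$ for even $k$ and $x\in F_-$ for odd $k$. At this moment insert one step with $T_1$ or $T_2$, respectively. It leaves the iterate unchanged.

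All three operators are now used infinitely often, $w\in\Omega$, and $\langle x_n,\psi\rangle$ does not converge. $\square$

## 5. The Exact Condition on the Order in $L^p$

**Lemma 5.1.** *Let $\xi,\xi'\in X^*$ be linearly independent with $\langle J^{-1}\xi',\xi\rangle>0$. For $\rho>0$ put*
$$b=\xi'-\xi,\qquad\rho'=\frac{\rho\|\xi\|^2}{\langle J^{-1}\xi',\xi\rangle},\qquad x=\rho J^{-1}\xi,\qquad x'=\rho'J^{-1}\xi'.$$
*There is a unique $\theta>0$ for which $y=\rho J^{-1}(\xi+\theta b)$ satisfies $\phi(x',y)=\phi(x',x)$. For this $y$, we have $x'=Q(x,y)$.*

*Proof.* We have $\langle x'-x,\xi\rangle=0$, and hence
$$\rho'\langle x'-x,b\rangle=\langle x'-x,Jx'-Jx\rangle>0.$$
So $\phi(x',y)$ is a strictly convex, coercive function of $\theta$ with negative derivative at $0$. This determines $\theta$, and (Q) applies. $\square$

**Theorem 5.2.** *Let $X=L^p[0,1]$ with $1<p<\infty$, $p\ne2$. Let $(i_n)$ be a sequence in $\{1,\dots,m\}$ taking each value infinitely often. The following are equivalent.*

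(i) $\sum_nL_n^{-2}=\infty$.

(ii) *Every sequence (3.1) with $I_n=\{i_n\}$ satisfying Assumptions A and B converges strongly to $\Pi_\Omega x_0$.*

*If (i) fails, there is such a sequence of the form (4.1) with no norm convergent subsequence, in which every $T_i$ is the subdifferential of a Lipschitz convex function.*

*Proof.* Theorem 3.1(e) gives (i)$\Rightarrow$(ii). Suppose that $h_n:=1/L_n$ is square summable. Since $|L_{n+1}-L_n|\le1$, we have $\sum h_n=\infty$.

**Step 1. A Gaussian subspace of $X^*$.**

Put $q=p/(p-1)$, and identify $X$ isometrically with $L^p$ of $m$ disjoint copies of $[0,1]$, called blocks. Let $\mathcal G$ be an infinite-dimensional Hilbert space of centered Gaussian variables on $[0,1]$. Let $V\subset X^*$ consist of the functions $\zeta=(a_i+g_i)_{i\le m}$ with $a_i\in\mathbb R$, $g_i\in\mathcal G$. On $V$, the $L^2$ norm $|\cdot|$ is equivalent to $\|\cdot\|$. With $\gamma$ a standard Gaussian variable,
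$$\|\zeta\|^q=\sum_i\Phi(a_i,|g_i|),\qquad\Phi(a,\sigma)=\mathbb E|a+\sigma\gamma|^q.$$

The function $\Phi$ is smooth for $\sigma>0$, and $\Phi_a,\Phi_\sigma>0$ when $a,\sigma>0$. As $\sigma\to\infty$,
$$\Phi_a(1,\sigma)=\sigma^{q-1}\Phi_a(1/\sigma,1)\sim\sigma^{q-2}\Phi_{aa}(0,1),$$
and $\Phi_{aa}(0,1)=q\,\mathbb E|\gamma|^q>0$. Since $q\ne2$, $\Phi_{a\sigma}$ does not vanish identically. By homogeneity, choose $a_*,\sigma_*>0$ with
$$\Phi(a_*,\sigma_*)=1/m,\qquad\Phi_{a\sigma}(a_*,\sigma_*)\ne0.$$
Let $\sigma(a,s)$ be the smooth solution of $\Phi(a,\sigma)=1/m+s$ near $(a_*,0)$.

The derivative of $\mathcal Q=\frac12\|\cdot\|^2$ on $V$ is given by
$$\langle J^{-1}\zeta,(a_i'+g_i')_i\rangle=\sum_i\big(A_i(\zeta)a_i'+B_i(\zeta)(g_i,g_i')\big),\tag{5.1}$$
where
$$A_i=q^{-1}\|\zeta\|^{2-q}\Phi_a(a_i,|g_i|),\qquad B_i=q^{-1}\|\zeta\|^{2-q}\Phi_\sigma(a_i,|g_i|)/|g_i|.$$
In Steps 2–4, all pairs $(a_i,|g_i|)$ lie in a small fixed disc about $(a_*,\sigma_*)$. There $A_i$ and $B_i$ lie between positive constants, and $\mathcal Q$ has bounded derivatives up to order three. If $v=(g_i')_i$ with $g_i'\perp g_i$, then $D^2\mathcal Q(\zeta)[v,v]=\sum_iB_i|g_i'|^2$.

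The function $\operatorname{sech}$ is the Fourier transform of an even probability density with finite moments of all orders. So there is a smooth curve $e:\mathbb R\to\mathcal G$, with bounded derivatives, such that
$$(e(t),e(s))=\operatorname{sech}(t-s).$$
It satisfies $|e|=|e'|=1$ and $e'\perp e$.

**Step 2. The iterates from a late step $N$ onward.**

We choose, in this order, a large $\Lambda\ge1$, a small $\tau_0>0$, a number $\eta>0$ small compared with $\tau_0$, and a large $N$. Constants in $O(\cdot)$ are independent of these choices.

There is $j\ne i_0$ with $d_j(n)=L_n-1$ for infinitely many $n$; to see this, consider the late steps that use $i_0$. Take a large such $n=n_1$, and let $N-1$ be the last use of $j$ before $n_1$. We can make $N$ so large that every index occurs among $i_0,\dots,i_{N-2}$ and
$$\Lambda h_n\le\eta\quad(n\ge N),\qquad\Lambda\sum_{n\ge N}h_n^2\le\eta.$$

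For $n\ge N$ put $\chi_n=\min\{1,(n-N)/(n_1-N)\}$. Since $n_1-N\ge L_{n_1}-2$, we have $L_n\le4(n_1-N)$ for $N\le n\le n_1$. Thus $0\le\chi_{n+1}-\chi_n\le4h_n$. Define
$$u_{n,i}=\eta\chi_n\Big(\frac1{2m}-\frac{d_i(n)}{L_n-1}\Big)\ \ (i\ne j),\qquad u_{n,j}=0,\qquad s_{n,i}=u_{n,i}-\frac1m\sum_ku_{n,k}.$$
These numbers are $O(\eta)$, and their increments in $n$ are $O(\eta h_n)$. Put
$$a_n=a_*+\Lambda\sum_{k=N}^{n-1}h_k^2,\qquad t_n=\sum_{k=N}^{n-1}h_k,\qquad\sigma_{n,i}=\sigma(a_n,s_{n,i}),$$
and $\xi_n=(a_n+\sigma_{n,i}e(t_n))_i$. Since $\sum_is_{n,i}=0$, we have $\|\xi_n\|=1$. Also
$$b_n:=\xi_{n+1}-\xi_n=h_n(v_n+O(\eta)),\qquad v_n=(\sigma_*e'(t_n))_i.$$

The numbers $\varkappa_n=D^2\mathcal Q(\xi_n)[v_n,v_n]$ lie between positive constants. The function $\omega(\theta)=\mathcal Q(\xi_n+\theta b_n)-\frac12$ vanishes at $0$ and $1$, and $\omega''=\varkappa_nh_n^2(1+O(\eta))$ on $[0,3]$. Hence, on that interval,
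$$\omega(\theta)=\tfrac12\varkappa_nh_n^2\,\theta(\theta-1)(1+O(\eta)),\qquad\omega'(1)=\tfrac12\varkappa_nh_n^2(1+O(\eta)).$$

Apply Lemma 5.1 to $\xi_n,\xi_{n+1}$, starting with $\rho_N=1$. As $\langle J^{-1}\xi_{n+1},\xi_n\rangle=1-\omega'(1)$, we get $1\le\rho_n\le\rho_{n+1}\le2$. The equation for $\theta_n$ is
$$\omega(\theta)/\theta=(\rho_{n+1}/\rho_n)\,\omega'(1),$$
so $\theta_n=2+O(\eta)$. With $\zeta_n=\xi_n+\theta_nb_n$, we obtain
$$x_n=\rho_nJ^{-1}\xi_n,\qquad y_n=\rho_nJ^{-1}\zeta_n,\qquad x_{n+1}=Q(x_n,y_n).$$
For a constant $C_1$ independent of the parameters,
$$0<\langle J^{-1}\zeta_n,b_n\rangle=\omega'(\theta_n)\le C_1h_n^2.\tag{5.2}$$
Since $t_n\to\infty$, neither $e(t_n)$ nor $x_n$ has a norm convergent subsequence.

**Step 3. There is $c>0$ with**
$$\langle y_k,b_n\rangle\ge\langle y_n,b_n\rangle+ch_n^2\qquad(k>n\ge N).\tag{5.3}$$

By (5.2) and $\rho_k\ge\rho_n\ge1$, it suffices to prove this with $J^{-1}\zeta$ in place of $y$. Put $\tau=t_k-t_n\ge h_n$.

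Suppose first that $\tau\le\tau_0$. For $n\le l<k$ we have $h_{l+1}/h_l=1+O(\eta)$, so
$$\zeta_{l+1}-\zeta_l=\theta_{l+1}b_{l+1}-(\theta_l-1)b_l=h_l\big(v_n+O(\tau_0+\eta)\big).$$
Summing gives $\zeta_k-\zeta_n=\tau(v_n+O(\tau_0+\eta))$. Integrating $D^2\mathcal Q$ along the segment from $\zeta_n$ to $\zeta_k$ yields
$$\langle J^{-1}\zeta_k-J^{-1}\zeta_n,b_n\rangle=\tau h_n\big(\varkappa_n+O(\tau_0+\eta)\big)\ge ch_n^2.$$

Suppose next that $\tau>\tau_0$. Let $g_i$ be the Gaussian part of $\zeta_k$ in block $i$, and put
$$G_i(t)=(g_i,e(t))=\theta_k\sigma_{k+1,i}\operatorname{sech}(t_{k+1}-t)-(\theta_k-1)\sigma_{k,i}\operatorname{sech}(t_k-t).$$
Since $|\operatorname{sech}'|,|\operatorname{sech}''|\le\operatorname{sech}$, we have, uniformly in $t$,
$$G_i(t)=\sigma_*\operatorname{sech}(t_k-t)(1+O(\eta))>0,\qquad(\log G_i)'(t)=\tanh(t_k-t)+O(\eta).$$
Also $\log(\sigma_{n+1,i}/\sigma_{n,i})=O(\eta h_n)$. Therefore
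$$\log\frac{\sigma_{n+1,i}G_i(t_{n+1})}{\sigma_{n,i}G_i(t_n)}\ge h_n\big(\tanh(\tau_0/2)-O(\eta)\big)\ge0.$$
So the Gaussian terms of $\langle J^{-1}\zeta_k,b_n\rangle$ in (5.1) are nonnegative. For $\Lambda$ large, this gives
$$\langle J^{-1}\zeta_k,b_n\rangle\ge\Lambda h_n^2\sum_iA_i(\zeta_k)\ge(C_1+1)h_n^2.$$
With (5.2), this proves (5.3).

**Step 4. Functionals that distinguish the operators.**

Let $\mathbf 1_i$ be the indicator of block $i$, and let $\varsigma$ be the sign of $\Phi_{a\sigma}(a_*,\sigma_*)$. For large $R$ put
$$\beta_i=R\varsigma(\mathbf 1_i-\mathbf 1_j)\quad(i\ne j),\qquad\beta_j=\xi_N-\sum_{i\ne j}\beta_i.$$
These functionals are linearly independent. All blocks of $\xi_N$ are equal, so $\langle x_N,\beta_i\rangle=0$ for $i\ne j$ and $\langle x_N,\beta_j\rangle=1$.

All blocks of $\zeta_n$ have the same mean. The norm of its Gaussian part in block $i$ is the value at $(s,s')=(s_{n,i},s_{n+1,i})$ of
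$$\big|\theta_n\sigma(a_{n+1},s')e(t_{n+1})-(\theta_n-1)\sigma(a_n,s)e(t_n)\big|.$$
For $s,s'=O(\eta)$, the gradient of this function is $(-1,2)/\Phi_\sigma(a_*,\sigma_*)+O(\eta)$. Let $c_0>0$ be the value of $|\Phi_{a\sigma}|/(q\Phi_\sigma)$ at $(a_*,\sigma_*)$. Since $s_{n,i}-s_{n,j}=u_{n,i}$, the mean value theorem and (5.1) give, for $i\ne j$,
$$\langle y_n,\beta_i\rangle=Rc_0\rho_n\Big[2u_{n+1,i}-u_{n,i}+O(\eta)\big(|u_{n,i}|+|u_{n+1,i}|\big)\Big].$$

If $i_n=i\ne j$, then $d_i(n)=0$ and $d_i(n+1)\le1$. So the bracket is at least $\eta\chi_{n+1}/(4m)\ge\eta\chi_{N+1}/(4m)>0$.

If $i_n=j$, then $n>n_1$, and some $i\ne j$ has $d_i(n)=L_n-1$. So $\sum_iu_{n,i}\le-\eta/2$, and the brackets sum to at most $-\eta/4$.

Since $(y_n)$ is bounded, we can fix $R$ such that
$$\inf_{n\ge N,\ i_n=i}\langle y_n,\beta_i\rangle>0\quad(i\ne j),\qquad\inf_{n\ge N,\ i_n=j}\langle y_n,\beta_j\rangle\ge3.\tag{5.4}$$

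**Step 5. The first $N$ steps.**

Let $N_i$ count the occurrences of $i$ among $i_0,\dots,i_{N-2}$, and let $0<\varepsilon<1$. Put $\xi_0=0$ and, for $n\le N-2$,
$$\xi_{n+1}-\xi_n=\begin{cases}\beta_i/N_i,&i_n=i\ne j,\\ \varepsilon\beta_j/N_j,&i_n=j.\end{cases}$$
Then $\xi_N-\xi_{N-1}=(1-\varepsilon)\beta_j$, in agreement with $i_{N-1}=j$. Also $\langle x_N,\xi_{N-1}\rangle=\varepsilon$.

For $1\le n\le N-2$ and small $\varepsilon$, we have $\langle J^{-1}\xi_{n+1},\xi_n\rangle>0$. Indeed, at $\varepsilon=0$ the two functions never have opposite signs, and both are nonzero on block $j$ because $i_0\ne j$.

Start at $x_0=0$. During the initial run of the index $i_0$, take $y_n=J^{-1}(Jx_n+\beta_{i_0})$. Then $Q(x_n,y_n)=(x_n+y_n)/2$ is a positive multiple of $J^{-1}\xi_{n+1}$. After this run, consecutive $\xi_n$ are linearly independent and we use Lemma 5.1. Rescale these finitely many points so that $\rho_N=1$. They now join the trajectory of Step 2, and $Jy_n-Jx_n$ is a positive multiple of $\beta_{i_n}$ for each $n<N$.

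We have $\|x_{N-1}\|\|\xi_{N-1}\|=\langle x_N,\xi_{N-1}\rangle=\varepsilon$, so $x_{N-1}\to0$ as $\varepsilon\to0$. For $n\le N-2$,
$$\phi(x_{n+1},y_n)\le\phi(x_{n+1},x_n)\le\|x_{n+1}\|^2,$$
whence $\|y_n\|\le2\|x_{N-1}\|\to0$.

For the last step write $Jy_{N-1}=Jx_{N-1}+t\beta_j$. Equality in (4.2) gives $\|y_{N-1}\|^2-\|x_{N-1}\|^2=2t$. Thus $t\|\beta_j\|^2\le2+2\|\beta_j\|\|x_{N-1}\|$, and
$$\langle y_{N-1},\beta_j\rangle\le2+3\|\beta_j\|\|x_{N-1}\|.$$
By (5.4), for small $\varepsilon$ and every $i$,
$$\max_{n<N,\ i_n=i}\langle y_n,\beta_i\rangle<\inf_{n\ge N,\ i_n=i}\langle y_n,\beta_i\rangle=:\bar c_i.\tag{5.5}$$

**Step 6. The operators.**

Choose $w$, constant on each block, with $\langle w,\beta_i\rangle\ge\bar c_i$ for $i\ne j$. Adding a constant to $w$ leaves these pairings unchanged, while
$$\langle\mathbf 1,\beta_j\rangle=ma_*>0,\qquad\langle\mathbf 1,b_n\rangle=m\Lambda h_n^2.$$
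By (5.2), after adding a large constant we also have $\langle w,\beta_j\rangle\ge\bar c_j$ and $\langle w,b_n\rangle\ge\langle y_n,b_n\rangle+ch_n^2$ for all $n\ge N$.

For each $i$, apply Lemma 4.1. The first set is $\{y_n:n<N,\ i_n=i\}$, with functional $\beta_i$ and level $\bar c_i$. It is followed by the singletons $\{y_n\}$ with $n\ge N$ and $i_n=i$, with functionals $b_n$ and levels $\langle y_n,b_n\rangle+ch_n^2$. The hypotheses hold by (5.3), (5.5) and the choice of $w$.

We obtain operators $T_i=\partial\Psi_i$ with common zero $w$ such that $y_n=J_{r_n}^{T_{i_n}}x_n$ for every $n$. All $r_n$ are positive, and we can arrange $r_n\ge1$ for $n\ge N$. Assumptions A and B hold, and by Step 2 the sequence $(x_n)$ has no norm convergent subsequence. $\square$

**Remark 5.3.** Use three operators cyclically, repeating each one $\lceil k^s\rceil$ times in the $k$th cycle, where $s\ge0$. In that cycle $L_n$ is comparable to $k^s$. In $L^p[0,1]$, $p\ne2$, convergence for all data therefore holds exactly when $s\le1$. In $\ell^p$ it holds for every $s$.

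**Remark 5.4.** The counterexamples use variable step sizes, as [1] permits. We do not claim the necessity statements for constant step sizes. Nor do we claim that property (L) suffices for four or more operators.
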